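# Batching divides model capacity once the intercept is recalibrated

Claude

*Autonomous unpublished manuscript*

## Abstract

In batched prediction, a model is scored by comparing its average prediction on $k$ compounds with their average label. Existing generalization bounds for this setting contain a capacity term that does not vanish as $k$ grows. We show that a single scalar, the intercept, is responsible. Once the intercept is refitted, the capacity term is divided by $\sqrt k$, up to a logarithm, for every Lipschitz loss, model class and data distribution. For classifiers of VC dimension $d$ learned from $n$ examples, this gives the minimax rate $\tilde\Theta(\sqrt{(1+d/k)/n})$. In *in silico* screening, the penalty for rare predicted positives is divided by $k$. The refit needs fresh data: with an intercept fitted on the training set, the worst-case gap falls until $k\approx\sqrt{n/d}$ and then climbs back to its unbatched value.

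## 1 Introduction

How much of a model's overfitting survives when the model is judged only on batch averages? The question arises in *in silico* screening, where compounds go to the laboratory in batches and the useful forecast is the fraction that will work. Loukas, Kessel, Gligorijevic and Bonneau [1] formalized this task through the *$k$-risk* and observed that the generalization gap shrinks with the batch size $k$. Their bound captures part of the effect. As $k$ grows, it replaces a Wasserstein distance between labeled measures by one between unlabeled measures, but the latter does not tend to zero with $k$.

There is a simple obstruction. An overfitted model can be too optimistic on average, and averaging does not remove bias. We ask whether this one number is the *only* part of overfitting that batching fails to suppress. For the squared loss, the bias–variance identity says that it is. For other losses, including the absolute error used in the experiments of [1], the $k$-risk depends on the entire joint law of predictions and labels, and a model can overfit all of that law.

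We prove that the answer is yes for every Lipschitz loss, with no convexity, smoothness, stability or realizability assumption. After optimization over an intercept, the training and test $k$-risks agree up to the usual capacity term divided by $\sqrt k$, plus a capacity-free term of order $n^{-1/2}$. The result extends to the screening risk, and its rate is optimal up to logarithms.

We also determine what happens when the intercept is fitted on the training data. Batching then helps only up to a critical batch size, beyond which its benefit is gradually lost.

## 2 Generalization theory for recalibrated predictors

We first define the recalibrated risks, then describe the ingredients of the analysis and state the upper bounds. All proofs are in the appendix.

### 2.1 Problem definition

Let $Z$ consist of $n\ge2$ independent examples $(x,y)\sim p$ with $y\in\{-1,1\}$, and let $p_Z$ be its empirical measure. Models $f:\mathbb X\to[-1,1]$ belong to a class $\mathcal F$. The loss $l:\mathbb R\times[-1,1]\to[0,\infty)$ is $\lambda$-Lipschitz. A loss defined only on $[-1,1]^2$ is extended by clipping the forecast.

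For a batch $S$ of size $k\le n$, write $\bar f_S$ and $\bar y_S$ for the average prediction and label. The $k$-risk with intercept $b$ and the *recalibrated $k$-risk* are

$$r_k(f,b;p)=\mathbb E_{S\sim p^k}\,l(\bar f_S+b,\bar y_S),\qquad r_k^\star(f,p)=\inf_{b\in\mathbb R}r_k(f,b;p).$$

The empirical versions $r_k(f,b;p_Z)$ and $r_k^\star(f,p_Z)$ average over all $k$-subsets of $Z$. Setting $b=0$ recovers the risks of [1].

In screening, a batch is selected with probability proportional to $\alpha+\bar f_S$, where $\alpha\ge1$ [1]. We leave this policy unchanged and correct only the forecast:

$$s_k(f,b;p)=\frac{\mathbb E_{S\sim p^k}\big[(\alpha+\bar f_S)\,l(\bar f_S+b,\bar y_S)\big]}{\mathbb E_{S\sim p^k}[\alpha+\bar f_S]},\qquad s_k^\star(f,p)=\inf_b s_k(f,b;p).$$

The empirical versions again use $k$-subsets, with the uniform policy if the denominator vanishes. We write $\rho_f=(\alpha+\mathbb E_pf)/(\alpha+1)$. For a classifier with $\alpha=1$, this is the fraction of predicted positives.

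Throughout, $c$ and $C$ are positive absolute constants, and a tilde hides powers of $\log n$. We assume that suprema are measurable and that empirical minimizers exist when we use them.

### 2.2 Key ingredients of the analysis

*Ingredient 1: One compound says little about a batch average.* Observed to precision $n^{-1/2}$, a batch average carries $O(\log n)$ nats of information about the batch. The $k$ compounds are independent, so each accounts for only $O(\log n/k)$ of it.

*Ingredient 2: An optimal intercept cancels the common effect.* Raising one prediction by $t$ changes the forecast exactly as raising the intercept by $t/k$ does. By the first ingredient, the expected effect barely depends on which compound was changed. At an optimal intercept, no shift lowers the risk. Hence no change to a single prediction can lower it by much.

*Ingredient 3: Metric entropy as a measure of capacity.* Let $N(t)$ be the largest sup-norm covering number of $\mathcal F$ at radius $t$ over all sets of $2n$ inputs. For a confidence level $\delta\in(0,1)$, define

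$$\mathcal C_n=\inf_{0\le\gamma\le1}\left\{\gamma+\int_\gamma^1\sqrt{\frac{\log N(t)}n}\,dt\right\},\qquad \Gamma=\mathcal C_n+\sqrt{\frac{\log(n/\delta)}n}.$$

This is a standard bound on the unbatched gap. It is $\tilde O(\sqrt{d/n})$ for classifiers of VC dimension $d$. It is $\tilde O(\mu n^{-1/D})$ for $\mu$-Lipschitz models on $[0,1]^D$, with $\mu\ge1$ and fixed $D\ge3$. In general, $\mathcal C_n$ is at most the worst-case Rademacher complexity plus $n^{-1/2}$, up to logarithms [2].

### 2.3 Recalibration lets batching divide capacity

Without recalibration, no uniform bound can decay with $k$. Let $x$ be uniform on $[0,1]^D$ and let every label be $-1$. The model $f(x)=-1+\min\{2,\mu\operatorname{dist}(x,Z)\}$ fits the training set exactly. Its absolute-error $k$-risk equals $\mathbb E[f+1]$ for *every* $k$, and this is of order $\min\{1,\mu n^{-1/D}\}$. Our main result shows that such bias is the only obstruction.

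**Theorem 1.** *With probability at least $1-\delta$, simultaneously for all $f\in\mathcal F$, all $k\le n$ and all $\lambda$-Lipschitz losses,*

$$|r_k^\star(f,p)-r_k^\star(f,p_Z)|\le\lambda\varepsilon_k,\qquad\text{where}\quad \varepsilon_k=C\left(\frac{\Gamma\log n}{\sqrt k}+\sqrt{\frac{\log(2/\delta)}n}\right).$$

The two sides use different intercepts, and a validation set suffices to find the right one.

**Corollary 1.** *Let $\hat f\in\mathcal F$ be trained on $Z$ by any method. Let $\hat b$ minimize $r_k(\hat f,\cdot\,;p_{Z'})$ on an independent sample $Z'$ of size $n$. With probability at least $1-2\delta$,*

$$r_k(\hat f,\hat b;p)\le r_k^\star(\hat f,p_Z)+2\lambda\varepsilon_k.$$

*If $\hat f$ minimizes $r_k^\star(\cdot,p_Z)$, then also $r_k(\hat f,\hat b;p)\le\inf_{f\in\mathcal F}r_k^\star(f,p)+3\lambda\varepsilon_k$.*

For classifiers, the excess risk is $\tilde O(\sqrt{(1+d/k)/n})$, as if the VC dimension were $d/k$. To put this in scale, note that the recalibrated risks of any two models differ by at most $2\lambda/\sqrt k$. A bound of order $\Gamma$ therefore cannot separate any two models once $k\gtrsim\Gamma^{-2}$. Theorem 1 resolves this range to relative accuracy $\tilde O(\Gamma+\sqrt{k/n})$.

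The usual approximations do not give this rate. A Gaussian approximation of the batch average has an error of order $1/k$, which does not vanish with $n$. Tensorizing the 2-Wasserstein distance, as in bootstrap theory [3], gives $\sqrt{\Gamma/k}$ for classifiers. At $k=1/\Gamma$, neither improves on the unbatched rate $\Gamma$, whereas our capacity term is $\tilde O(\Gamma^{3/2})$.

### 2.4 Recalibration softens the effect of selection

The screening bound of [1] divides the whole capacity term by $\rho_f$. After recalibration, rarity enters only at order $1/k$.

**Theorem 2.** *With probability at least $1-\delta$, simultaneously for all $f\in\mathcal F$, all $k\le n$, all $\lambda$-Lipschitz losses and all $\alpha\ge1$ with $\rho_f>0$,*

$$|s_k^\star(f,p)-s_k^\star(f,p_Z)|\le C\lambda\left(\varepsilon_k+\frac{\Gamma}{k\rho_f}\right).$$

The factor $1/k$ has a concrete origin. The linear batch policy is Midzuno's sampling design [4], which picks one compound according to the model and the other $k-1$ uniformly. The same fact explains why the policy's enrichment decays with $k$.

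**Practical implications.** A large batch makes a high-capacity model's training error informative, provided that one scalar is refitted on held-out data. For the linear policy, rarity no longer affects the order of the bound once $k\ge\rho_f^{-2}$.

## 3 Can the intercept be fitted on the training set?

Most models already contain a trained bias term, so one might hope to dispense with the validation set. For classifiers, we determine the cost of doing so. Let $b_Z=b_Z(f)$ be any minimizer of $r_k(f,\cdot\,;p_Z)$.

**Theorem 3.** *Let $\mathcal F$ consist of $\{-1,1\}$-valued classifiers and have VC dimension $d$, with $2\le d\le n$. With probability at least $1-\delta$, for all $f\in\mathcal F$, all $k\le n$ and all $\lambda$-Lipschitz losses,*

$$r_k(f,b_Z;p)-r_k^\star(f,p)\le C\lambda\left(\varepsilon_k+\min\left\{\Gamma,\ \Gamma^2\sqrt{k\log n}\right\}\right).$$

*Conversely, for the absolute error there are a distribution $p$ and a training rule $Z\mapsto\hat f\in\mathcal F$ such that, whenever $C\sqrt{n/d}\le k\le n$,*

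$$\mathbb E\left[r_k(\hat f,b_Z;p)-r_k^\star(\hat f,p)\right]\ge c\min\left\{\sqrt{\frac dn},\ \frac{d\sqrt k}n\right\}.$$

By Theorem 1, the quantity bounded here is within $\lambda\varepsilon_k$ of the generalization gap $r_k(f,b_Z;p)-r_k(f,b_Z;p_Z)$. The expected gap of an empirical risk minimizer is also at least its expected excess risk, which Theorem 4(a) below bounds from below. Up to logarithms and an additive $n^{-1/2}$, the worst-case gap is therefore

$$\sqrt{\frac d{nk}}+\min\left\{\sqrt{\frac dn},\ \frac{d\sqrt k}n\right\}.$$

*Small batches hide the bias.* For $k\le\sqrt{n/d}$ the first term dominates, and the training intercept achieves the same rate as a validated one. The gap falls to $(d/n)^{3/4}$.

*Large batches expose it.* Beyond that point the gap grows like $\sqrt k$. At $k=n/d$ it has returned to $\sqrt{d/n}$, its value without batching.

**Practical implications.** A gap that decreases over small batch sizes should not be extrapolated to large ones unless the intercept was fitted on fresh data.

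## 4 Optimality of the rates

Consider any learner that sees $n$ examples and returns $(\hat f,\hat b)\in\mathcal F\times\mathbb R$. Its excess risk is $\mathbb E\,r_k(\hat f,\hat b;p)-\inf_{f\in\mathcal F} r_k^\star(f,p)$.

**Theorem 4.** *For every such learner and every $k$, some distribution forces an excess risk of at least*

*(a) $c\sqrt{d/(nk)}$, for the absolute error and any class of classifiers with VC dimension $3\le d\le n$;*

*(b) $c\min\{1,\mu n^{-1/D}\}/\sqrt k$, for the absolute error and the class of all $\mu$-Lipschitz models on $[0,1]^D$;*

*(c) $c/\sqrt n$, for any class and the zero-one loss $\frac12(1-\hat yy)$ with clipped forecast.*

Corollary 1 is thus minimax optimal over Lipschitz losses, up to logarithms. This holds for every VC class in (a), and for the Lipschitz models studied in [1] when $D\ge3$.

## 5 Related work

**Batched screening.** The $k$-risk, the linear policy and the question of whether batching improves generalization are due to Loukas et al. [1]. Their bounds for general $k$ cover losses that are products of two affine functions, up to a constant, and do not decay with $k$. Their Property 1 gives the bias–variance identity for the squared loss.

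**Learning from label proportions.** Yu et al. [5], building on Sabato and Tishby [6], bound the gap of proportion forecasts by $\tilde O(\sqrt{d/m})$ for $m$ training bags, allowing dependence within bags. Later work centers or debiases the squared bag loss to control the instance-level risk [7, 8, 9]. There, aggregation hides the training labels. Here the labels are visible and aggregation defines the test criterion.

**Calibration of aggregate forecasts.** Correcting averaged predictions with labeled data is well established [10, 11], and [1] suggests it as a direction for batched prediction. These methods estimate a population quantity. Our contribution is to bound, uniformly over a class, the overfitting that remains at finite $k$ after such a correction.

**Proof techniques.** The information bound in Lemma 2 follows entropy arguments for random walks [12] and single-sample generalization bounds [13]. Lemma 4 uses Lipschitz truncation as in Hajłasz [14], and the interpolation step is an envelope argument [15]. Lemma 5 is a relative deviation bound in the spirit of [2]. To our knowledge, Proposition 1 and the resulting rates are new.

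## 6 Limitations

Training, validation and test data must share one distribution. The bounds match only up to logarithms, and the lower bounds concern learners that return a shifted member of $\mathcal F$. We do not prove that the rarity term in Theorem 2 is optimal, and we do not treat policies that select every compound greedily. Our capacity measure is worst-case, so unlike the bound of [1] it does not benefit from a posterior that stays close to a prior. We report no experiments, and a particular trained model may behave better than the worst case.

## 7 Conclusion

Batching suppresses every part of overfitting except the error in the intercept. Refitting that scalar on fresh data divides the capacity term by $\sqrt k$ for every Lipschitz loss, and this gain is optimal up to logarithms. For classifiers whose intercept is fitted on the training set, the full gain lasts only up to $k\approx\sqrt{n/d}$.

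## References

[1] A. Loukas, P. Kessel, V. Gligorijevic, R. Bonneau. Generalization within *in silico* screening. arXiv:2307.09379.

[2] N. Srebro, K. Sridharan, A. Tewari. Smoothness, low noise and fast rates. *NeurIPS*, 2010.

[3] P. Bickel, D. Freedman. Some asymptotic theory for the bootstrap. *Ann. Statist.*, 1981.

[4] H. Midzuno. On the sampling system with probability proportionate to sum of sizes. *Ann. Inst. Statist. Math.*, 1952.

[5] F. Yu, K. Choromanski, S. Kumar, T. Jebara, S.-F. Chang. On learning from label proportions. arXiv:1402.5902.

[6] S. Sabato, N. Tishby. Multi-instance learning with any hypothesis class. *JMLR*, 2012.

[7] L. Chen, G. Fu, A. Karbasi, V. Mirrokni. Learning from aggregated data: curated bags versus random bags. arXiv:2305.09557.

[8] G. Li, L. Chen, A. Javanmard, V. Mirrokni. Optimistic rates for learning from label proportions. arXiv:2406.00487.

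[9] R. Busa-Fekete et al. Nearly optimal sample complexity for learning with label proportions. arXiv:2505.05355.

[10] D. Hopkins, G. King. A method of automated nonparametric content analysis for social science. *Amer. J. Polit. Sci.*, 2010.

[11] A. Angelopoulos, S. Bates, C. Fannjiang, M. Jordan, T. Zrnic. Prediction-powered inference. *Science*, 2023.

[12] I. Benjamini, H. Duminil-Copin, G. Kozma, A. Yadin. Disorder, entropy and harmonic functions. *Ann. Probab.*, 2015.

[13] Y. Bu, S. Zou, V. Veeravalli. Tightening mutual information based bounds on generalization error. *IEEE J. Sel. Areas Inf. Theory*, 2020.

[14] P. Hajłasz. Sobolev spaces on an arbitrary metric space. *Potential Anal.*, 1996.

[15] P. Milgrom, I. Segal. Envelope theorems for arbitrary choice sets. *Econometrica*, 2002.

[16] K. Luh, N. Pippenger. Large-deviation bounds for sampling without replacement. *Amer. Math. Monthly*, 2014.

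[17] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[18] V. Vatutin, V. Mikhailov. Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles. *Theory Probab. Appl.*, 1982.

[19] K. Jogdeo, S. Samuels. Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation. *Ann. Math. Statist.*, 1968.

## A Properties of batch averages

Let $\mathbb V=[-1,1]\times\{-1,1\}$, and call its two segments *fibers*. Write $Ph=\int h\,dP$. Let $P_f$ and $Q_f$ be the laws of $(f(x),y)$ under $p$ and $p_Z$.

For laws $A,P$ on $\mathbb V$, take independent $V_1\sim A$ and $V_2,\dots,V_k\sim P$, and set

$$R(A,P,b)=\mathbb E\,l\Big(\tfrac1k\textstyle\sum_iV_i+(b,0)\Big),\qquad R^\star(A,P)=\inf_bR(A,P,b).$$

Thus $r_k(f,b;p)=R(P_f,P_f,b)$. The separate law $A$ will account for selection. Coupling the summands one at a time gives

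$$|R(A,P,b)-R(B,Q,b)|\le\lambda\big(W_1(A,B)/k+W_1(P,Q)\big),\tag{1}$$

where $W_1$ is the 1-Wasserstein distance.

Let $\mathcal H$ be the set of functions $h:\mathbb V\to[-2,2]$ that are 1-Lipschitz on each fiber. With $0/0=0$, define

$$\Delta(P,Q)=\sup_{h\in\mathcal H}\frac{|Ph-Qh|}{\sqrt{P(h\ne0)+Q(h\ne0)}},\qquad \eta(P,Q)=|\mathbb E_Py-\mathbb E_Qy|.$$

Every 1-Lipschitz function on $\mathbb V$ lies in $\mathcal H$ after a constant is subtracted, so $W_1\le\sqrt2\,\Delta$.

### A.1 Sampling with or without replacement makes little difference

**Lemma 1.** *Given a list of $m$ points of $\mathbb V$ and $j\le m$, the averages of $j$ draws with and without replacement can be coupled at mean squared distance at most $2/m$.*

*Proof.* The case $j=1$ is trivial. Otherwise, as in [16], draw $j$ indices with replacement and complete the distinct ones to a $j$-set $S$ uniformly at random. Then $S$ is uniform. Given $S$, each of its elements has expected multiplicity one in the original draw, by symmetry. So the average over $S$ is the conditional expectation of the other average.

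The mean squared distance is therefore the difference of the two variances. If $s^2\le2$ is the total variance of the list, this difference is

$$\frac{s^2}j-\frac{s^2}j\cdot\frac{m-j}{m-1}=\frac{s^2(j-1)}{j(m-1)}\le\frac2m.\qquad\square$$

Lemma 1 and (1) give, for all $f$ and $b$,

$$|r_k(f,b;p_Z)-R(P_f,Q_f,b)|\le\sqrt2\,\lambda\big(n^{-1/2}+\Delta(P_f,Q_f)/k\big).\tag{2}$$

### A.2 The recalibrated risk is insensitive to the data distribution

**Proposition 1.** *For all laws $A,P,Q$ on $\mathbb V$ and all $k\le n$,*

$$|R^\star(A,P)-R^\star(A,Q)|\le C\lambda\left(\frac{\Delta(P,Q)\log n}{\sqrt k}+\eta(P,Q)+\frac1{\sqrt n}\right).$$

For $k=1$ the left side is zero, so let $k\ge2$.

We first modify the loss. Extend it to $\mathbb R^2$ by clipping its second argument, and add $\lambda(|\hat y|-L)_+$. The new loss is $2\lambda$-Lipschitz and dominates the old one. It gives the same risks when $|b|\le L-1$, so its recalibrated risks converge to the original ones as $L\to\infty$. Our bounds will not depend on $L$. After rescaling, we may thus assume that $l$ is 1-Lipschitz on $\mathbb R^2$ and tends to infinity uniformly as $|\hat y|\to\infty$.

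For $\theta\in[0,1]$, put $P_\theta=(1-\theta)Q+\theta P$ and $\omega=\min\{\theta,1-\theta\}$. Take independent $V_1\sim A$, $V_2,\dots,V_k\sim P_\theta$ and a standard Gaussian vector $\zeta\in\mathbb R^2$. Set

$$T=\frac1k\sum_iV_i+\frac\zeta{\sqrt n},\qquad \Phi_\theta(b)=\mathbb E\,l\big(T+(b,0)\big),\qquad\Phi_\theta^\star=\min_b\Phi_\theta(b).$$

The minimum exists by continuity and coercivity, and

$$|\Phi_\theta(b)-R(A,P_\theta,b)|\le\sqrt{2/n}.\tag{3}$$

Let $\nu$ be the density of $T$. For $v\in\mathbb V$, let $\nu_v$ be its density when $V_2$ is replaced by $v$. Suppressing the dependence on $\theta$, define

$$g(v)=\|\nu_v-\nu\|_{L^1},\qquad \psi_b(v)=k\int l\big(s+(b,0)\big)\,\nu_v(s)\,ds.$$

The function $g$ is continuous and at most 2, and $\psi_b$ is 1-Lipschitz. Since $\Phi_\theta(b)$ is multilinear in the laws of the summands,

$$\partial_\theta\Phi_\theta(b)=\tfrac{k-1}k\,(P-Q)\psi_b.\tag{4}$$

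**Lemma 2.** *We have $P_\theta g^2\le\kappa^2$, where $\kappa=2\sqrt{(\log n)/k}$.*

*Proof.* Pinsker's inequality gives $P_\theta g^2\le2I(V_2;T)$, where $I$ is mutual information. By independence and symmetry,

$$(k-1)\,I(V_2;T)\le I(V_1,\dots,V_k;T).$$

The right side is the differential entropy of $T$ minus that of $\zeta/\sqrt n$. Each coordinate of $T$ has variance at most $1/k+1/n$. Gaussians maximize entropy at a given variance, so the difference is at most $\log(1+n/k)\le\log n$. Finally, $k-1\ge k/2$. $\square$

**Lemma 3.** *If $v$ and $v'=v+(t,0)$ lie in $\mathbb V$, then for every $b$,*

$$\big|\psi_b(v')-\psi_b(v)-k\big(\Phi_\theta(b+t/k)-\Phi_\theta(b)\big)\big|\le|t|\,g(v).\tag{5}$$

*If $b$ minimizes $\Phi_\theta$, then $|\psi_b(v')-\psi_b(v)|\le|t|\max\{g(v),g(v')\}$.*

*Proof.* Let $u(s)=k\,[\,l(s+(b+t/k,0))-l(s+(b,0))\,]$, so that $|u|\le|t|$. Then

$$\int u\,\nu_v=\psi_b(v')-\psi_b(v),\qquad\int u\,\nu=k\big(\Phi_\theta(b+t/k)-\Phi_\theta(b)\big).$$

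Subtracting proves (5). At a minimizer the second integral is nonnegative, so $\psi_b(v)-\psi_b(v')\le|t|\,g(v)$. Exchanging $v$ and $v'$ completes the proof. $\square$

**Lemma 4.** *If $0<\theta<1$ and $b$ minimizes $\Phi_\theta$, then*

$$|(P-Q)\psi_b|\le C\Delta(P,Q)\,\kappa\sqrt{(\log n)/\omega}+\sqrt2\,\eta(P,Q).$$

*Proof.* On the fiber with label $y$, choose an *anchor* $v_y$ that minimizes $g$. Let $\varphi_0$ equal $\psi_b(v_y)$ on that fiber. Its two values differ by at most $2\sqrt2$, so $|(P-Q)\varphi_0|\le\sqrt2\,\eta$.

Put $\tau_j=2^j\kappa$, and let $J\ge1$ be the least index with $\tau_J\ge2$. Since $\kappa\ge n^{-1/2}$, we have $J\le C\log n$. For $1\le j\le J$, let $E_j$ consist of the two anchors and the set $\{g\le\tau_j\}$.

On each fiber, $E_j$ is either a single point or contained in $\{g\le\tau_j\}$. By Lemma 3, $\psi_b$ is $\tau_j$-Lipschitz on that part of $E_j$. Extend it from $E_j$ to a function $\varphi_j$ that is $\tau_j$-Lipschitz on each fiber. Since $g\le2$, we have $\varphi_J=\psi_b$.

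The increment $h_j=\varphi_j-\varphi_{j-1}$ is $2\tau_j$-Lipschitz on each fiber and vanishes at the anchors. Hence $h_j/(2\tau_j)\in\mathcal H$. For $j\ge2$, it also vanishes on $\{g\le\tau_{j-1}\}$. Summing a geometric series and using Lemma 2,

$$\sum_{j=1}^J\tau_j^2P_\theta(h_j\ne0)\le4\kappa^2+4\sum_{j\ge1}\tau_j^2P_\theta(g>\tau_j)\le4\kappa^2+\tfrac{16}3P_\theta g^2\le10\kappa^2.$$

Since $P+Q\le P_\theta/\omega$, the definition of $\Delta$ and the Cauchy–Schwarz inequality give

$$\sum_{j=1}^J|(P-Q)h_j|\le\frac{2\Delta}{\sqrt\omega}\sum_{j=1}^J\tau_j\sqrt{P_\theta(h_j\ne0)}\le2\Delta\kappa\sqrt{10J/\omega}.$$

The claim follows from $\psi_b=\varphi_0+\sum_jh_j$. $\square$

*Proof of Proposition 1.* By (4), the maps $\theta\mapsto\Phi_\theta(b)$ are Lipschitz uniformly in $b$. So $\theta\mapsto\Phi^\star_\theta$ is Lipschitz too. Let $\theta\in(0,1)$ be a point where it is differentiable, and let $b$ minimize $\Phi_\theta$. The nonnegative function $\theta'\mapsto\Phi_{\theta'}(b)-\Phi^\star_{\theta'}$ vanishes at $\theta$, so its derivative vanishes there. Thus (4) and Lemma 4 bound $|\partial_\theta\Phi^\star_\theta|$ almost everywhere.

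Since $\int_0^1\omega^{-1/2}d\theta=2\sqrt2$, integration yields

$$|\Phi_\theta^\star-\Phi_0^\star|\le C\left(\frac{\Delta\log n}{\sqrt k}+\eta\right)\qquad\text{for all }\theta\in[0,1].\tag{6}$$

Take $\theta=1$ and apply (3). $\square$

## B Generalization for recalibrated predictors

### B.1 Uniform concentration of the discrepancy

**Lemma 5.** *With probability at least $1-\delta/2$, we have $\Xi:=\sup_{f\in\mathcal F}\Delta(P_f,Q_f)\le C\Gamma$.*

*Proof.* Let $Z'$ be an independent copy of $Z$, with associated laws $Q_f'$, and put $\Xi'=\sup_f\Delta(Q_f',Q_f)$. For fixed $f$ and $h$, Cauchy–Schwarz gives

$$|(P_f-Q_f)h|\le\mathbb E_{Z'}\Big[\Xi'\sqrt{(Q_f'+Q_f)(h\ne0)}\Big]\le\sqrt{\mathbb E_{Z'}\Xi'^2}\,\sqrt{(P_f+Q_f)(h\ne0)}.$$

Hence $\Xi^2\le\mathbb E_{Z'}\Xi'^2$.

Swap the $i$th examples of $Z$ and $Z'$ according to independent fair signs $\sigma_i$. This preserves the law of $\Xi'$ and the denominators in its definition. Condition on the $2n$ examples. Let $U_s$ be the set of vectors $(h(f(x_i),y_i))_{i\le2n}$, with $f\in\mathcal F$ and $h\in\mathcal H$, that have at most $s$ nonzero entries. After the swap,

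$$\Xi'\le\max_{1\le s\le2n}\frac{M_s}{\sqrt{ns}},\qquad\text{where}\quad M_s=\sup_{u\in U_s}\sum_{i=1}^n\sigma_i(u_i-u_{n+i}).$$

For $t\le1$, the class $\mathcal H$ has a sup-norm cover of radius $t$ and size $e^{C/t}$. So $U_s$ is covered by $N(t)e^{C/t}$ sup-norm balls of radius $2t$. Two members of $U_s$ in the same ball differ in at most $2s$ entries. They are therefore within $4t\sqrt{2s}$ in $\ell_2$ and within $8ts$ in $\ell_1$. Dudley's chaining, stopped at scale $\gamma$, gives

$$\mathbb E_\sigma M_s\le C\inf_{\gamma}\Big\{\gamma s+\sqrt s\int_\gamma^1\sqrt{\log N(t)+1/t}\,dt\Big\}\le C\sqrt{ns}\,\big(\mathcal C_n+n^{-1/2}\big).$$

A convex $L$-Lipschitz function of independent signs exceeds its mean by $t$ with probability at most $e^{-t^2/(8L^2)}$ [17, Theorem 6.10]. This applies to $M_s$ with $L^2=8s$. A union bound over $s$ yields

$$\Pr\big(\Xi'^2>B+C_1t/n\big)\le e^{-t}\quad\text{for all }t\ge0,$$

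where $C_1$ is an absolute constant and $B=C_1(\mathcal C_n^2+(\log n)/n)$. Consequently $\mathbb E\exp\big(n(\Xi'^2-B)/(2C_1)\big)\le2$. By Jensen's inequality the same holds for $\Xi$, and Markov's inequality finishes the proof. $\square$

### B.2 Bringing the pieces together

*Proof of Theorem 1.* The quantity $\eta(P_f,Q_f)$ does not depend on $f$. By Hoeffding's inequality and Lemma 5, with probability at least $1-\delta$,

$$\sup_f\Delta(P_f,Q_f)\le C\Gamma\qquad\text{and}\qquad\eta(P_f,Q_f)\le\sqrt{2\log(4/\delta)/n}.\tag{7}$$

This event depends on neither $k$ nor the loss. On it, apply (2) and Proposition 1 with $A=P=P_f$ and $Q=Q_f$. $\square$

*Proof of Corollary 1.* Condition on $\hat f$, and let $Q'$ be the law of $(\hat f(x),y)$ under $p_{Z'}$. Chaining over $\mathcal H$ gives $\mathbb E\,W_1(P_{\hat f},Q')\le C/\sqrt n$. By McDiarmid's inequality, this distance is at most $C\sqrt{\log(2/\delta)/n}$ with probability at least $1-\delta$.

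By (1) and Lemma 1, the validation and population risks then differ by at most $\lambda\varepsilon_k/2$ for every $b$, provided the constant in $\varepsilon_k$ is large enough. Hence $r_k(\hat f,\hat b;p)\le r_k^\star(\hat f,p)+\lambda\varepsilon_k$. Applying Theorem 1 once gives the first claim, and applying it again gives the second. $\square$

## C Screening

*Proof of Theorem 2.* Write $P=P_f$ and $Q=Q_f$. The function $w(a,y)=(\alpha+a)/(\alpha+1)$ is $\frac12$-Lipschitz with values in $[0,1]$, and $Pw=\rho_f$. Let $P^w$ and $Q^w$ be the laws reweighted by $w$, with $Q^w=Q$ if $Qw=0$.

The weight of a batch is proportional to the sum of its members' weights. By exchangeability, $s_k(f,b;p)=R(P^w,P,b)$.

Likewise, the empirical policy draws one example with probability proportional to $w$ and then a uniform $(k-1)$-subset of the other $n-1$. By Lemma 1, drawing those $k-1$ with replacement changes the risk by at most $C\lambda/\sqrt n$. Drawing them from all $n$ examples changes it by at most a further $C\lambda/n$. Thus

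$$|s_k(f,b;p_Z)-R(Q^w,Q,b)|\le C\lambda/\sqrt n.$$

For a 1-Lipschitz $h$, the function $u=w\cdot(h-Q^wh)$ is 3-Lipschitz on $\mathbb V$. It satisfies $Qu=0$ and $Pu=\rho_f(P^wh-Q^wh)$. Hence $W_1(P^w,Q^w)\le3W_1(P,Q)/\rho_f$, and (1) gives

$$|R(Q^w,Q,b)-R(P^w,Q,b)|\le\frac{C\lambda\,\Delta(P,Q)}{k\rho_f}.$$

Take infima over $b$, apply Proposition 1 with $A=P^w$, and use (7). $\square$

## D Intercepts fitted on the training set

### D.1 The upper bound in Theorem 3

We work on the event (7). By (1) and (2), the training and test risks differ by at most $C\lambda\Gamma$ for every $b$. This gives the first entry of the minimum.

The second entry follows from (2) when $k=1$. For $k\ge2$, use the setup of Appendix A.2 with $A=P=P_f$, $Q=Q_f$ and $b=b_Z$. Take $L\ge|b|+1$, so that $b$ remains an empirical minimizer. Define

$$e(\theta)=\Phi_\theta(b)-\Phi_\theta^\star,\qquad\bar e=\max_\theta e(\theta).$$

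By (2) and (3), $e(0)\le C\varepsilon_k$.

Fix $\theta\in(0,1)$ and a fiber. On this fiber, $P$ and $Q$ are supported on the two endpoints. Call them $v$ and $v'$, where $\pi:=P_\theta(v)\le P_\theta(v')$. If $\pi>0$, Lemma 2 gives $g(v),g(v')\le G:=\kappa/\sqrt\pi$.

Let $a_j=k\,\Phi_\theta(b+2j/k)$ for $j\in\mathbb Z$. Apply (5) in both directions at the intercept $b+2j/k$ and add the two estimates. This gives $|a_{j+1}-2a_j+a_{j-1}|\le4G$. Hence, for every integer $M\ge1$,

$$-k\bar e\le a_{\pm M}-a_0\le\pm M(a_1-a_0)+4GM^2.$$

It follows that $|a_1-a_0|\le k\bar e/M+4GM$. Choose $M=\lfloor\sqrt{k\bar e/G}\rfloor+1$ and use (5) once more to obtain

$$|\psi_b(v)-\psi_b(v')|\le C\big(G+\sqrt{Gk\bar e}\big).$$

The indicator of $v$ on the four endpoints extends linearly to a member of $\mathcal H$. So $|P(v)-Q(v)|\le\Delta\sqrt{\pi/\omega}$, which vanishes if $\pi=0$.

On the four endpoints, $\psi_b$ is a function of the label plus one term $(\psi_b(v)-\psi_b(v'))\mathbf 1_v$ for each fiber. Therefore (4) gives

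$$|\partial_\theta\Phi_\theta(b)|\le C\eta+C\Delta\,\omega^{-1/2}\big(\kappa+\sqrt{\kappa k\bar e}\big).$$

Integrating this and using (6), we find $\bar e\le C\varepsilon_k+C\Gamma\sqrt{\kappa k\bar e}$. Hence $\bar e\le C(\varepsilon_k+\kappa k\Gamma^2)$, where $\kappa k=2\sqrt{k\log n}$. Apply (3) at $\theta=1$ and let $L\to\infty$. $\square$

### D.2 The lower bound in Theorem 3

Here and in Appendix E we use a consequence of Hölder's inequality:

$$\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}/(\mathbb EY^4)^{1/2}.\tag{8}$$

For a weighted sum of independent fair signs, it gives $\mathbb E|Y|\ge\sqrt{\mathbb EY^2/3}$.

Take $m=\lfloor d/2\rfloor$ disjoint pairs from a shattered set. Let $p$ be uniform on these $2m$ points, with every label equal to $-1$. In each pair, let $\hat f$ predict $+1$ on the point seen less often and $-1$ on the other, breaking ties arbitrarily.

The population fraction of predicted positives is $\frac12$. The training fraction is $\frac12-\xi$, where $\xi=\frac1{2n}\sum_j|Y_j|$ and $Y_j$ is the difference of the two counts in pair $j$. We have $\mathbb EY_j^2=n/m\ge2$ and $\mathbb EY_j^4\le3(n/m)^2+n/m$. So (8) gives $\mathbb E\xi\ge c\sqrt{d/n}$.

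For the absolute error, $-kb_Z/2$ is a median of the number of predicted positives in a random $k$-subset of $Z$. This number is hypergeometric, and hence distributed as a sum of independent Bernoulli variables [18]. Such a sum has a median between the floor and the ceiling of its mean [19]. Its support is an integer interval, so every median is within 2 of the mean. Thus $u:=k(1+b_Z)/2\ge k\xi-2$.

Let $B\sim\mathrm{Bin}(k,\frac12)$. The quantity to be bounded is $\frac2k\mathbb EH(u)$, where

$$H(u)=\mathbb E_B\left|B-\tfrac k2+u\right|-\mathbb E_B\left|B-\tfrac k2\right|=\int_0^{|u|}\Pr\left(\left|B-\tfrac k2\right|\le t\right)dt.$$

The function $H$ is convex. By Stirling's formula, the integrand is at least $c\min\{1,t/\sqrt k\}$ for $t\ge\frac12$. Hence $H(u)\ge c\min\{u,u^2/\sqrt k\}$ for $u\ge1$.

If $k\ge C\sqrt{n/d}$, then $\mathbb Eu\ge\max\{1,ck\sqrt{d/n}\}$. Jensen's inequality $\mathbb EH(u)\ge H(\mathbb Eu)$ completes the proof. $\square$

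## E Minimax lower bounds

We prove Theorem 4 by averaging over distributions indexed by independent fair signs $\sigma_j$.

### E.1 Classifiers and large batches

Let $k\ge n/d$, and take shattered points $x_0,\dots,x_{d-1}$. For $j\ge1$, give $x_j$ mass $1/(2n)$ and label $\sigma_j$. Give $x_0$ the remaining mass and label $-1$. The optimal risk is zero.

Let $K$ count the members of the test batch that fall on points $x_j$, $j\ge1$, absent from the training set. Condition on the training set, the learner's output and the batch inputs. The sum of these $K$ labels is symmetric, and the rest of the batch error is fixed. By (8), the conditional expected loss is at least $\sqrt{K/3}/k$.

Put $t=k(d-1)/(2n)\ge\frac14$. Each $x_j$ is absent with probability at least $\frac12$, so $\mathbb EK\ge t/2$. Also $\mathbb EK^2\le t+t^2$. Applying (8) to $\sqrt K$ gives $\mathbb E\sqrt K\ge c\sqrt t$. The excess risk is therefore at least $c\sqrt{d/(nk)}$. $\square$

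### E.2 Classifiers and small batches

Let $k<n/d$, and set

$$m=\left\lfloor\frac{d-1}2\right\rfloor,\qquad\tau=\frac1{4k},\qquad\beta=\sqrt{\frac m{8n\tau}}\le\frac12.$$

Take shattered points $x_0$ and $x_j^\pm$ for $1\le j\le m$. Give $x_0$ mass $1-\tau$ and label $-1$. Give $x_j^\pm$ mass $\tau/(2m)$ and mean label $\pm\beta\sigma_j$.

With probability at least $\frac34$, a batch contains only $x_0$. The optimal intercept for $f$ is therefore $b=-1-f(x_0)$. If $f(x_0)=1$, then $f+b\le-1\le y$ everywhere, and predicting $-1$ on all the points does no worse. These improvements do not depend on $\sigma$. We may thus assume that $\hat f(x_0)=-1$ and $\hat b=0$.

Let $\pi\le\tau$ be the error rate of such a classifier. Given which members of a batch are misclassified, the signs of their errors are i.i.d. The mean absolute value of their sum is convex in the probability of a positive sign, being a Bernstein polynomial of a convex function. By symmetry it is smallest for fair signs. The risk is thus at least

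$$H(\pi)=\tfrac2k\,\mathbb E|\xi_1+\dots+\xi_k|,$$

where the $\xi_i$ are independent, equal to each of $\pm1$ with probability $\pi/2$, and zero otherwise. Equality holds for the Bayes classifier $f(x_j^\pm)=\pm\sigma_j$. On $[0,\tau]$,

$$H'(\pi)=2\Pr(\xi_1+\dots+\xi_{k-1}=0)\ge2(1-\tau)^{k-1}\ge1.$$

So the excess $k$-risk is at least the excess error rate.

Each disagreement with the Bayes classifier adds $\beta\tau/(2m)$ to the error rate. Flipping $\sigma_j$ changes the law of the sample by a KL divergence of at most $4n\tau\beta^2/m=\frac12$, and hence by at most $\frac12$ in total variation. The learner therefore disagrees at each $x_j^\pm$ with probability at least $\frac14$. Its excess risk is at least $\beta\tau/4\ge c\sqrt{d/(nk)}$. Together with E.1, this proves (a). $\square$

### E.3 Lipschitz models

Choose $2n$ disjoint pairs $x_j^\pm$ of adjacent points in a grid in $[0,1]^D$ with spacing $\ell\ge cn^{-1/D}$. Put $\gamma=\min\{1,\mu\ell/2\}$. Let $p$ be uniform on these points, with label $\pm\sigma_j$ at $x_j^\pm$.

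The labels in a batch are independent fair signs. So $m_k:=\mathbb E|\bar y_S|\ge1/\sqrt{3k}$ and $\mathbb E[\operatorname{sign}(\bar y_S)\mid x_i,y_i]=m_ky_i$, with $\operatorname{sign}(0)=0$. For any $f$ and $b$,

$$r_k(f,b;p)\ge\mathbb E\big[\operatorname{sign}(\bar y_S)(\bar y_S-\bar f_S-b)\big]=m_k\big(1-\mathbb E_p[yf(x)]\big).$$

The values $f(x)=\gamma y$ extend to a $\mu$-Lipschitz model, whose risk is $m_k(1-\gamma)$.

For the learner, $\mathbb E_p[y\hat f(x)]$ is the average over $j$ of $\sigma_j(\hat f(x_j^+)-\hat f(x_j^-))/2$. Each term is at most $\gamma$. At least half of the pairs are absent from the training set, and their terms have conditional mean zero. The excess risk is at least $m_k\gamma/2$, which proves (b). $\square$

### E.4 The capacity-free term

Let $p$ be supported on one input with mean label $\sigma\beta$, where $\beta=1/(4\sqrt n)$. A clipped forecast $a\in[-1,1]$ has excess risk $\beta(1-\sigma a)/2$ for every $k$. The two laws of the sample are within $\frac12$ in total variation, so $\mathbb E[\sigma a]\le\frac12$. The excess risk is at least $\beta/4$, which proves (c). $\square$
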